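\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mI}{\mathbf{I}}

\begin{document}
\title{How Far Can an Opinion Travel?\\ Sharp Bounds for Best-Response Dynamics with Stubborn Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who repeatedly best-respond to their neighbors may need a very long time to reach equilibrium, and an opinion can rise and fall many times on the way. We ask for the total distance that one opinion can travel. We work in the model of Ghaderi and Srikant: the network is fixed, connected and undirected, opinions lie in $[0,1]$, agents may be stubborn, and every agent keeps a weight $\epsilon$ on his previous opinion. Consider an agent who holds at least a fraction $p<1/4$ of the total degree. For $1/2\le\epsilon<1$, his worst-case travel is exactly $\frac12\ln\frac{e}{2p}$ if nobody is stubborn, and exactly $\frac12\ln\frac{e^3}{4p}$ if arbitrary stubbornness is allowed. Both values are approached on unweighted trees. For $0<\epsilon<1/2$, the worst case is larger by an amount between $\frac1{2\epsilon}-1$ and $\frac1{2\epsilon}-\frac12$. Hence, among $n$ agents, no opinion travels farther than $\ln n+1/\epsilon$, however slow the convergence. For $\epsilon\ge1/2$ we also determine the largest possible number of swings of a given size, up to an additive constant depending on that size. Finally, for fixed $\epsilon>0$, the degree-weighted average travel is $O(\sqrt{\ln n})$, with a Gaussian tail. At $\epsilon=1/2$ the ring attains both orders, $\ln n$ and $\sqrt{\ln n}$.
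\end{abstract}

\section{Introduction}
Studies of opinion formation usually ask where the opinions end up and how long they take to get there. Neither answer describes what happens to a single person in the meantime. His neighbors may pull him up, the influence of a more distant group may then pull him down, and a still more distant group may pull him up again. How much of this back and forth can a social network produce?

We study this question in the local interaction game of Ghaderi and Srikant \cite{gs}. Two of their observations lead to it. First, best responses can oscillate forever on a bipartite network, which they remedy by giving the agents some self-confidence. Second, a weakly stubborn agent can stray far from his equilibrium opinion, and the convergence time grows without bound as stubbornness tends to zero. We measure both effects by the \emph{travel} of an agent, the sum of the absolute changes of his opinion over all time. It turns out that the worst-case travel is governed by a quantity that plays a different role in \cite{gs}: the agent's share of the total degree, which is his impact on the consensus.

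\subsection{Related Work}
The dynamics in \cite{gs} belong to the family of DeGroot \cite{degroot} and Friedkin and Johnsen \cite{fj}. Later work, e.g., \cite{pirani,hunt}, bounds or optimizes the convergence rate in the presence of stubborn agents. The closest quantity to travel that we know in this literature is Chazelle's $s$-energy \cite{chazelle1,chazelle2}, which sums powers of edge lengths or displacements over time. His bounds allow the network to change. They are exponential in the number of agents in general, and polynomial for reversible systems.

Our methods come from probability and harmonic analysis. Rota \cite{rota} represented the even powers of a reversible Markov chain through a martingale, and Stein \cite{stein} used this to transfer martingale inequalities to such chains. Combining this transfer with Burkholder's $L^r$ inequality for martingale transforms \cite{burkholder}, for $r$ of logarithmic size, already gives a logarithmic bound on the travel along even times when nobody is stubborn. We have not seen that consequence stated, and it does not give the right constant. The convex function in Appendix~\ref{app:upper} is a dual form of the functions behind Burkholder's sharp inequalities for bounded martingales \cite{burkholder}; see also \cite{osekowski}. We claim no novelty for the underlying martingale inequality.

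The variational inequalities of \cite{jones,lemerdy} control sums of $r$-th powers of increments for $r>2$, on average over the states. Travel is the case $r=1$, where no bound independent of the network size exists. Our count of swings has the rate familiar from upcrossing bounds of Dubins's type for martingales \cite{dubins}, and our bound on average travel adapts the entropy argument of Neyman \cite{neyman}.

\subsection{Contributions}
Our first results determine the worst-case travel of an agent in terms of his share of the total degree (Theorems~\ref{thm:none} and~\ref{thm:stubborn}). The answer is exact for self-confidence $\epsilon\ge1/2$, and exact up to an additive $1/2$ for $0<\epsilon<1/2$. Three ingredients are needed beyond the classical tools. A decomposition makes the bounds independent of all stubbornness levels (Lemma~\ref{lem:split}). A smoothing inequality shows that bipartite oscillation adds to the travel instead of multiplying it (Lemma~\ref{lem:smooth}). A family of unweighted trees shows that the passage to martingales loses nothing (Lemma~\ref{lem:tree}).

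Our other results describe the trajectories in more detail. For $\epsilon\ge1/2$, an agent with degree share at least $p$ can make $\ln(1/p)/\ln\frac{1+\delta}{1-\delta}$ successive swings of size $\delta$, and no more, up to an additive constant depending on $\delta$ (Theorem~\ref{thm:swings}). For fixed $\epsilon>0$, the travel of an agent chosen in proportion to his degree has a Gaussian tail on the scale $\sqrt{\ln n}$ (Theorem~\ref{thm:tail}).

\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:none} treats networks in which nobody is stubborn, and Section~\ref{sec:stubborn} allows arbitrary stubbornness. Section~\ref{sec:end} discusses extensions and what remains open. The proofs are in the appendices.

\subsection{Basic notations}
Logarithms are natural. We write $\mI$ for the identity matrix, $\one$ for the all-ones vector, and $1\{\cdot\}$ for an indicator. For a probability vector $\pi$ and a set $S$, $\pi(S)=\sum_{i\in S}\pi_i$.

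\section{Model and Definitions}\label{sec:model}
Let $\mG(\mV,\mE)$ be a connected simple graph on $n\ge2$ agents. Agent $i$ has neighborhood $\partial_i$, degree $d_i$, initial opinion $x_i(0)\in[0,1]$, and stubbornness $K_i\in[0,\infty]$. Given a self-confidence $\epsilon\in[0,1)$, opinions evolve by
\begin{equation}\label{eq:dyn}
x_i(t+1)=\epsilon x_i(t)+(1-\epsilon)\,\frac{\sum_{j\in\partial_i}x_j(t)+K_ix_i(0)}{d_i+K_i},
\end{equation}
where the fraction means $x_i(0)$ if $K_i=\infty$. For $\epsilon=0$ these are the best-response dynamics of \cite{gs}. For $\epsilon>0$ they are the noisy dynamics of \cite{gs}, which we apply to stubborn agents as well.

Let $P$ be the transition matrix of the simple random walk on $\mG$, and put
\[
q=1-\epsilon,\qquad \rho_i=\frac{d_i}{d_i+K_i},\qquad R=\mathrm{diag}(\rho),\qquad A=RP,\qquad B=\mI-R.
\]
With $A_\epsilon=\epsilon\mI+qA$, the dynamics read $x(t+1)=A_\epsilon x(t)+qBx(0)$.

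The \emph{impact} of agent $i$ is $\pi_i=d_i/(2|\mE|)$. When nobody is stubborn, it is the weight of $x_i(0)$ in the consensus \cite[Lemma 1]{gs}. It does not depend on $K$, and $n^{-2}<\pi_i\le1/2$. The \emph{travel} of agent $i$ is
\[
V_i=\sum_{t\ge0}|x_i(t+1)-x_i(t)|.
\]
For $\epsilon=0$ the travel may be infinite. In that case we also consider
\[
V_i^{\rm even}=\sum_{t\ge0}|x_i(2t+2)-x_i(2t)|,\qquad
V_i^{\rm odd}=\sum_{t\ge0}|x_i(2t+3)-x_i(2t+1)|.
\]
These two symbols always refer to $\epsilon=0$.

Let $W_s(p,\epsilon)$ be the supremum of $V_i$ over networks of all sizes, agents with $\pi_i\ge p$, initial opinions, and stubbornness levels. Let $W_0(p,\epsilon)$ be the same supremum with all $K_j=0$.

\section{No Stubborn Agents}\label{sec:none}
\subsection{Worst-case travel}
For $\epsilon\ge1/2$, each eigenvector of $A_\epsilon$ decays monotonically, and expanding $x(0)$ in eigenvectors gives $V_i\le\pi_i^{-1/2}$. The true worst case is exponentially smaller.

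\begin{theorem}\label{thm:none}
Let $0<p<1/2$ and $F_0(p)=\frac12\ln\frac{e}{2p}$.
\begin{enumerate}
\item[(a)] If $1/2\le\epsilon<1$, then $W_0(p,\epsilon)=F_0(p)$.
\item[(b)] If $0<\epsilon<1/2$, then
$F_0(p)+\frac1{2\epsilon}-1\le W_0(p,\epsilon)\le F_0(p)+\frac1{2\epsilon}-\frac12$.
\item[(c)] If nobody is stubborn and $\pi_i\ge p$, then $V_i^{\rm even},V_i^{\rm odd}\le F_0(p)$.
\end{enumerate}
The lower bounds in (a) and (b) hold already for trees.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:tree}.

To see where the formula comes from, picture an agent inside a community that has reached a local consensus near $1/2$. Suppose the community absorbs a small group of extremists, which increases its total degree by a fraction $\beta$. The consensus then moves by about $\beta/2$. Absorbing extremists of the two kinds in turn therefore produces half a unit of travel for each unit of growth in the logarithm of the total degree. The next lemma, proved in Appendix~\ref{app:tree}, realizes any such schedule in a fixed tree.

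\begin{lemma}\label{lem:tree}
Fix $\epsilon\in(0,1)$, numbers $1=w_0<w_1<\dots<w_m$, and $z_1,\dots,z_m\in\{0,1\}$. Define $c_0=1/2$ and
\[
w_kc_k=w_{k-1}c_{k-1}+(w_k-w_{k-1})z_k .
\]
There is a sequence of trees without stubborn agents, each with initial opinions in $\{0,1\}$, an agent $o$, and times $t_0<\dots<t_m$, along which
\[
\pi_o\to\frac1{2w_m},\qquad t_0\to\infty,\qquad x_o(t_k)\to c_k\quad(0\le k\le m),
\]
and $x_o(t)\to\frac12\big(1-(2\epsilon-1)^t\big)$ for every fixed $t$.
\end{lemma}

\subsection{Bipartite oscillation and low self-confidence}
By Theorem~\ref{thm:none}(c), any travel beyond the logarithmic amount in the pure best-response dynamics comes from alternation between even and odd times. Self-confidence damps this alternation. On a single edge with opinions $0$ and $1$, each agent travels $(1-\epsilon)/(2\epsilon)$ when $0<\epsilon<1/2$. The following lemma shows that alternation never costs more than this. Its proof is in Appendix~\ref{app:smooth}.

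\begin{lemma}\label{lem:smooth}
Fix the network, the initial opinions, and arbitrary stubbornness levels. The travel under self-confidence $\epsilon\in(0,1/2)$ satisfies
\[
V_i\le\frac{V_i^{\rm even}+V_i^{\rm odd}}2+\frac{1-\epsilon}{2\epsilon}.
\]
\end{lemma}

\begin{example}[Complete graph and ring]\label{ex:ring}\normalfont
Let $\epsilon=1/2$. In the complete graph every opinion moves monotonically to the average, so $V_i\le1$.

In the ring, fix an agent $o$. Give opinion $1$ to the agents whose distance from $o$ lies in $[36^k,36^{k+1})$ for an even $k\ge0$, and opinion $0$ to the others. The displacement $Z$ of the lazy walk after $t$ steps has variance $t/2$, and takes no value with probability above $1/\sqrt{3t}$. At $t=36^{2k+1}$, the event $36^k\le|Z|<36^{k+1}$ therefore fails with probability at most $2/\sqrt{108}+1/72<1/4$. As long as $36^{k+1}\le n/2$, the opinion of $o$ at these times is alternately above $3/4$ and below $1/4$. Hence $V_o=\Omega(\ln n)$.
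\end{example}

\section{Impact of Stubborn Agents}\label{sec:stubborn}
\subsection{A martingale representation}
The analysis in \cite{gs} weights agent $j$ by $d_j+K_j$. A bound on travel in terms of those weights would deteriorate when some $K_j$ is large. We avoid this by splitting off a part of the trajectory that has bounded travel. Put
\[
y(t)=2x(t)-\one,\qquad C=\epsilon\mI+qR^{1/2}PR^{1/2}.
\]
The matrix $C$ is substochastic, and it is reversible with respect to the impacts $\pi$ for every $K$.

\begin{lemma}\label{lem:split}
With $f=R^{1/2}y(0)\in[-1,1]^n$, we have
\[
y_i(t)=\sqrt{\rho_i}\,(C^tf)_i+b_i(t),\qquad\text{where}\quad\sum_{t\ge0}|b_i(t+1)-b_i(t)|\le1 .
\]
If nobody is stubborn, then $b=0$.
\end{lemma}

The first term is handled by a signed version of Rota's construction \cite{rota}.

\begin{lemma}\label{lem:rota}
Let $\theta=2$, or let $\theta=1$ and $\epsilon\ge1/2$. There is a finite Markov chain $(Y_t)$ with $Y_0=(I,\xi)$, where $I$ has law $\pi$ and $\xi$ is an independent uniform sign, with the following property. For $f\in[-1,1]^n$ and $i\in\mV$, put
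\[
\mF_t=\sigma(Y_t,Y_{t+1},\dots),\qquad M_t=\E[\xi f_I\mid\mF_t],\qquad H^i_t=\E[\xi 1\{I=i\}\mid\mF_t].
\]
Then
\begin{equation}\label{eq:rota}
\pi_i\,(C^{\theta t}f)_i=\E[\xi1\{I=i\}M_t]=\E[H_t^iM_t].
\end{equation}
If nobody is stubborn, one may instead take $\xi=1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rep}. Since the $\sigma$-fields $\mF_t$ decrease, $M_t$ and $H^i_t$ are martingales when $t$ is read backwards.

\subsection{Worst-case travel}
\begin{theorem}\label{thm:stubborn}
Let $0<p<1/4$ and $F_s(p)=\frac12\ln\frac{e^3}{4p}$.
\begin{enumerate}
\item[(a)] If $1/2\le\epsilon<1$, then $W_s(p,\epsilon)=F_s(p)$.
\item[(b)] If $0<\epsilon<1/2$, then
$F_s(p)+\frac1{2\epsilon}-1\le W_s(p,\epsilon)\le F_s(p)+\frac1{2\epsilon}-\frac12$.
\item[(c)] For all stubbornness levels, $\pi_i\ge p$ implies $V_i^{\rm even},V_i^{\rm odd}\le F_s(p)$.
\end{enumerate}
The lower bounds in (a) and (b) hold already for trees with one partially stubborn agent.
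\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:tree}. Thus, for $\epsilon\ge1/2$ and $p<1/4$, stubborn agents raise the worst-case travel by exactly $1-\frac12\ln2\approx0.65$. By contrast, a single weakly stubborn agent can make the convergence time arbitrarily large \cite{gs}.

\subsection{Number of swings}
For $0<\delta<1$, let $J_i(\delta)$ be the largest $J$ for which there are times $t_0<\dots<t_J$ with $|x_i(t_k)-x_i(t_{k-1})|\ge\delta$ for all $1\le k\le J$. Clearly $J_i(\delta)\le V_i/\delta$. This bound is not sharp, because a large swing requires disproportionately more growth of the surrounding community than a small one.

\begin{theorem}\label{thm:swings}
Let $1/2\le\epsilon<1$ and $0<p<1/2$. The maximum of $J_i(\delta)$ over all networks, agents with $\pi_i\ge p$, initial opinions, and stubbornness levels is
\[
\frac{\ln(1/p)}{\ln\frac{1+\delta}{1-\delta}}+O_\delta(1),
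\]
where the implied constant depends only on $\delta$. The lower bound holds already for trees without stubborn agents.
\end{theorem}

See Appendix~\ref{app:swings} for the proof. For instance, the largest possible number of swings of size $1/2$ is $\log_3(1/p)+O(1)$.

\subsection{Scaling Laws}
Letting $p$ increase to $n^{-2}$ in Theorem~\ref{thm:stubborn} gives $F_s(p)\to\ln n+\frac32-\ln2$. Consequently, for every $\epsilon\in(0,1)$, all stubbornness levels, and every agent,
\begin{equation}\label{eq:n}
V_i\le\ln n+\frac1\epsilon .
\end{equation}
Example~\ref{ex:ring} shows that the order $\ln n$ occurs. However, the agents who travel that far can only have a small total impact.

\begin{theorem}\label{thm:tail}
Let $0<\epsilon<1$. For all stubbornness levels and every nonempty $S\subseteq\mV$,
\[
\frac1{\pi(S)}\sum_{i\in S}\pi_iV_i\le3\sqrt{\ln n\cdot\ln\frac2{\pi(S)}}+\frac1{2\epsilon}.
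\]
In particular, $\sum_i\pi_iV_i\le3\sqrt{\ln n}+\frac1{2\epsilon}$, and for every $\lambda>0$,
\[
\pi\Big(\Big\{i:V_i\ge\lambda+\frac1{2\epsilon}\Big\}\Big)\le2\exp\Big(-\frac{\lambda^2}{9\ln n}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tail}. The order $\sqrt{\ln n}$ for the average cannot be improved.

\begin{example}[Average travel on the ring]\normalfont
Let $\epsilon=1/2$, with nobody stubborn. Place the agents evenly on a circle, and let $\omega$ be the angle between neighbors. Put $\omega_k=2^k\omega$ for $0\le k\le m$, where $m=\Theta(\ln n)$ is the largest index with $\omega_m\le1$. The vector $\phi_k(j)=\cos(\omega_kj)$ has mean $0$ and mean square $1/2$. It is an eigenvector of the symmetric matrix $A_\epsilon$, with eigenvalue
\[
\lambda_k=\cos^2(\omega_k/2)\in[e^{-\omega_k^2/3},e^{-\omega_k^2/4}].
\]
For the decreasing times $t_k=\lceil\omega_k^{-2}\rceil$ we get $a_k:=\lambda_k^{t_k}-\lambda_k^{t_{k-1}}\ge e^{-2/3}-e^{-1}>1/7$.

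Given signs $\sigma_k$, let $g=\sum_{k=1}^m\sigma_ka_k\phi_k$ and $x_j(0)=1\{g(j)>0\}$. Then
\[
\sum_jV_j\ge\sum_j\sum_{k=1}^m\sigma_k\phi_k(j)\big(x_j(t_k)-x_j(t_{k-1})\big)=\sum_jg(j)x_j(0)=\frac12\sum_j|g(j)|.
\]
For independent uniform signs, Khintchine's inequality gives
\[
\E|g(j)|\ge\frac1{7\sqrt2}\Big(\sum_k\phi_k(j)^2\Big)^{1/2}\ge\frac1{7\sqrt{2m}}\sum_k\phi_k(j)^2 .
\]
So some choice of signs makes the average travel at least $\sqrt m/40$.
\end{example}

\section{Concluding Remarks}\label{sec:end}
In a fixed undirected network with fixed positive self-confidence, opinions may take very long to converge, but they move little on the way. The travel of an agent is at most half the logarithm of the reciprocal of his impact, plus a constant. The upper bounds in Theorems~\ref{thm:none}--\ref{thm:swings} use only reversibility, so they also hold for symmetric edge weights, with $d_i$ the weighted degree.

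The symmetry of the interactions is essential. Consider the directed ring $x_j(t+1)=\frac12(x_j(t)+x_{j+1}(t))$ with $x_j(0)=\frac12(1+\cos\omega j)$, where $\omega$ is again the angle between neighbors. Then $x_0(t)=\frac12+\frac12\cos^t(\omega/2)\cos(\omega t/2)$. Sampling at multiples of $n$ shows that the travel is $\Omega(n)$.

Two questions remain open. We have not closed the gap of $1/2$ for $\epsilon<1/2$. Also, our exact formulas are in terms of the impact, and the trees that approach them are very large. We do not know the best constant in front of $\ln n$ in \eqref{eq:n}.

\appendices
\section{Proofs of Lemmas \ref{lem:split} and \ref{lem:rota}}\label{app:rep}
\begin{proof}[Proof of Lemma \ref{lem:split}]
Since $A_\epsilon\one+qB\one=\one$, we have $y(t+1)=A_\epsilon y(t)+qBy(0)$. Since $A_\epsilon R^{1/2}=R^{1/2}C$, we have $R^{1/2}C^tf=A_\epsilon^tRy(0)$. Thus $b(t)=y(t)-A_\epsilon^tRy(0)$, and
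\[
b(0)=By(0),\qquad b(t+1)=A_\epsilon b(t)+qBy(0).
\]
It follows that
\[
b(t+1)-b(t)=qA_\epsilon^tAB\,y(0).
\]
The matrix on the right is nonnegative, so every increment is largest in absolute value when $y(0)=\one$. In that case $b(t)=\one-A_\epsilon^tR\one$ is nondecreasing with entries in $[0,1]$, so its increments sum to at most $1$. If nobody is stubborn, then $B=0$ and $b=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rota}]
On $\Omega=\mV\times\{\pm1\}$, define $\mu(i,a)=\pi_i/2$, $\tilde f(i,a)=af_i$, and
\[
\tilde P\big((i,a),(j,a')\big)=\tfrac12P_{ij}\big(1+aa'\sqrt{\rho_i\rho_j}\big),\qquad\tilde C=\epsilon\mI+q\tilde P.
\]
Both kernels are stochastic and reversible with respect to $\mu$, and $(\tilde C^t\tilde f)(i,a)=a(C^tf)_i$. If nobody is stubborn, the sign never changes, and we may restrict to $a=1$ with $\mu=\pi$. We take $Y_0$ with law $\mu$ and choose the kernel $Q$ of the chain as follows.

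If $\theta=2$, let $Q=\tilde C$.

If $\theta=1$, write $\tilde C=\frac12(\mI+P')$, where $P'=(2\epsilon-1)\mI+2q\tilde P$ is stochastic and reversible. Add a state of weight $\mu(u)P'(u,v)$ for each ordered pair $(u,v)\in\Omega^2$ for which this weight is positive. From $u\in\Omega$, draw $v$ from $P'(u,\cdot)$ and move to $(u,v)$ or $(v,u)$ by a fair coin. From a pair, move to one of its two coordinates by a fair coin. This kernel $Q$ is reversible with respect to the given weights, and $Q^2=\tilde C$ on $\Omega$. The law of $Y_t$ is given by the weights on $\Omega$ for even $t$, and by the weights on pairs for odd $t$.

In both cases, the Markov property and reversibility give
\[
M_t=\E[\tilde f(Y_0)\mid Y_t]=(Q^t\tilde f)(Y_t).
\]
Hence $\E[M_t\mid Y_0]=(Q^{2t}\tilde f)(Y_0)=\xi\,(C^{\theta t}f)_I$. This is the first equality in \eqref{eq:rota}. The second holds because $M_t$ is $\mF_t$-measurable.
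\end{proof}

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}
Let $z(j)$ be the opinion of agent $i$ at time $j$ under $\epsilon=0$. Put $\delta_j=z(j+1)-z(j)$, and $D_s=\delta_s+\delta_{s-1}$ for $s\ge1$. Then $|\delta_j|\le1$ and $\sum_s|D_s|=V_i^{\rm even}+V_i^{\rm odd}$.

Let $\beta_t(j)=\binom tjq^j\epsilon^{t-j}$ and $r=1-2\epsilon\in(0,1)$. The best-response map is affine, so induction on $t$ gives
\begin{equation}\label{eq:binom}
x_i(t)=\sum_j\beta_t(j)z(j),\qquad x_i(t+1)-x_i(t)=q\sum_j\beta_t(j)\delta_j .
\end{equation}
The sequence $\beta_t$ is unimodal with a mode at $m_0(t)=\lfloor(t+1)q\rfloor$. Let $m(t)$ be whichever of $m_0(t)$ and $m_0(t)+1$ has the parity of $t$. Then $m(0)=0$ and $m(t+1)-m(t)=\pm1$.

Express every $\delta_j$ through $\delta_{m(t)}$ and the $D_s$. Since $\sum_j(-1)^j\beta_t(j)=(-r)^t$, this yields
\begin{equation}\label{eq:abel}
\sum_j\beta_t(j)\delta_j=r^t\delta_{m(t)}+\sum_{s\ge1}g_t(s)D_s,\qquad
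g_t(s)=\begin{cases}\sum_{j\ge s}(-1)^{j-s}\beta_t(j),&s>m(t),\\[2pt]
\sum_{j<s}(-1)^{s-1-j}\beta_t(j),&s\le m(t).\end{cases}
\end{equation}
Each $g_t(s)$ is an alternating sum of terms that decrease away from the mode, so $g_t(s)\ge0$.

For all $s\ge0$, let $G_t(s)=\sum_{j\ge s}(-1)^{j-s}\beta_t(j)$. We have
\[
\sum_tG_t(0)=\frac1{1+r}=\frac1{2q},\qquad G_t(s)+G_t(s+1)=\beta_t(s),\qquad\sum_t\beta_t(s)=\frac1q .
\]
By induction, $\sum_tG_t(s)=1/(2q)$ for every $s$. Moreover,
\[
g_t(s)=G_t(s)-(-1)^{t-s}r^t\,1\{m(t)\ge s\}.
\]
For $s\ge1$, every maximal interval of times on which $m(t)\ge s$ begins with $m(t)=s$, and hence with $t-s$ even. The sum of $(-1)^{t-s}r^t$ over such an interval is therefore nonnegative. Thus $\sum_tg_t(s)\le1/(2q)$. Summing over $t$ in \eqref{eq:binom} and \eqref{eq:abel} gives
\[
V_i\le\frac q{1-r}+\frac12\sum_s|D_s|,
\]
which is the claim.\qed

\section{Proof of the Upper Bounds in Theorems \ref{thm:none} and \ref{thm:stubborn}}\label{app:upper}
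Fix $a_0\in(0,1/2]$. For $(y,h)\in[-1,1]^2$ and $a>0$, let
\[
U_a(y,h)=\frac a2(y^2-1)+\frac{h^2}{2a}+|h|\ln\frac a{a_0}.
\]
Define $U(y,h)=U_a(y,h)$, where $a$ is the point of $[a_0,1/2]$ closest to $|h|/(1-|y|)\in[0,\infty]$. At $(\pm1,0)$ all the $U_a$ vanish, and we set $U=0$. The function $U$ is continuous and even in each variable.

We claim that \emph{both $U(y,h)+yh$ and $U(y,h)-yh$ are convex}. By continuity it suffices to work in the open square. The derivative
\[
\partial_aU_a=\tfrac12\big(y^2-(1-|h|/a)^2\big)
\]
vanishes at $a=|h|/(1-|y|)$. So the gradient of $U$ is everywhere the gradient of $U_a$ with $a$ held fixed. Near $h=0$ we have $a=a_0$, and the term containing $|h|$ disappears. Hence $U$ is continuously differentiable, and it is enough to check the Hessians on each of its finitely many polygonal pieces.

Where $a$ is constant, $U\pm yh$ equals $(ay\pm h)^2/(2a)$ plus a locally affine function. On the remaining pieces, taking $h>0$ by symmetry,
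\[
U=h\ln(h/a_0)-h\ln(1-|y|)-h|y|.
\]
This function is twice continuously differentiable, with
\[
U_{hh}=\frac1h,\qquad U_{yy}=\frac h{(1-|y|)^2},\qquad|U_{yh}\pm1|=\Big|\frac y{1-|y|}\pm1\Big|\le\frac1{1-|y|}.
\]
Both Hessians are positive semidefinite, which proves the claim. In particular, $U$ itself is convex.

Now take $M_t$ and $H_t=H^i_t$ from Lemma~\ref{lem:rota}. Conditional Jensen's inequality, applied to the two convex functions, gives
\[
\big|\E[M_tH_t]-\E[M_{t+1}H_{t+1}]\big|\le\E U(M_t,H_t)-\E U(M_{t+1},H_{t+1}).
\]
Also $\E U(M_t,H_t)\ge U(\E M_0,\E H_0)$ for all $t$. At time $0$, $|H_0|$ equals $1$ with probability $\pi_i$ and $0$ otherwise. Furthermore $U(y,0)\le0$ and $U(y,\pm1)\le1-\ln(2a_0)$. Summing over $t$ and using \eqref{eq:rota}, we obtain, for every $f\in[-1,1]^n$,
\begin{equation}\label{eq:main}
\sum_{t\ge0}\big|(C^{\theta(t+1)}f)_i-(C^{\theta t}f)_i\big|\le1-\ln(2a_0)-\frac{U(\E M_0,\E H_0)}{\pi_i}.
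\end{equation}

If nobody is stubborn, take $\xi=1$ and $a_0=\pi_i$. Then $\E H_0=\pi_i$. By convexity and evenness, $U(\E M_0,\pi_i)\ge U(0,\pi_i)=0$. So the right side of \eqref{eq:main} is at most $1-\ln(2\pi_i)\le2F_0(p)$.

In general, take $\xi$ uniform and $a_0=2p$. Then $\E M_0=\E H_0=0$ and $U(0,0)=-p$. So the right side of \eqref{eq:main} is at most $2-\ln(4p)$. Adding the travel of $b_i$ from Lemma~\ref{lem:split} gives $3-\ln(4p)=2F_s(p)$.

The travel of $x_i$ is half that of $y_i$. Taking $\theta=1$ therefore proves the upper bounds in part (a) of both theorems. Taking $\epsilon=0$ and $\theta=2$, once with $f$ and once with $Cf$, proves part (c). Part (c) and Lemma~\ref{lem:smooth} give the upper bounds in part (b).\qed

\section{Proofs of Lemma \ref{lem:tree} and of the Lower Bounds in Theorems \ref{thm:none} and \ref{thm:stubborn}}\label{app:tree}
\begin{proof}[Proof of Lemma \ref{lem:tree}]
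Let $N\to\infty$, and put
\[
L_k=\lceil N^{k/(m+1)}\rceil\quad(0\le k\le m+1),\qquad t_k=\big\lceil N\sqrt{L_kL_{k+1}}\big\rceil\quad(0\le k\le m).
\]
Star $0$ has center $o$, with opinion $0$, and $N$ leaves, with opinion $1$. For $1\le k\le m$, star $k$ has $\lfloor(w_k-w_{k-1})N\rfloor$ leaves, and all its agents have opinion $z_k$. Join its center to $o$ by a path of $L_k$ edges, whose interior agents have opinion $0$.

The paths have $o(N)$ edges in total, so $\pi_o\to1/(2w_m)$. Only $m$ of the $N+m$ neighbors of $o$ lie outside star $0$. Hence, for fixed $t$, $x_o(t)$ tends to its value in the isolated star, which is $\frac12(1-(2\epsilon-1)^t)$.

Write $\langle g,g'\rangle=\sum_jd_jg_jg'_j$, with norm $\|\cdot\|$, and $\mathcal D(g)=\sum_{\{j,l\}\in\mE}(g_j-g_l)^2$. An eigenvalue $\nu\in[0,2]$ of $\mI-P$ corresponds to the eigenvalue $\lambda=1-q\nu\in[2\epsilon-1,1]$ of $A_\epsilon$. It satisfies $\nu\lambda^{2t}=O_\epsilon(1/t)$ and $(1-\lambda^t)^2\le2t\nu$. Since $\|x(0)\|^2=O(N)$, the spectral theorem gives
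\begin{equation}\label{eq:spec}
\mathcal D(x(t))=O(N/t),\qquad\|A_\epsilon^tg-g\|^2\le2t\,\mathcal D(g)\quad\text{for all }g.
\end{equation}

Fix $k$. The first estimate gives $\mathcal D(x(t_k))=o(1/L_k)$. All agents of stars $0,\dots,k$ are within distance $L_k+1$ of $o$. By the Cauchy--Schwarz inequality along a path, their opinions at time $t_k$ equal $x_o(t_k)+o(1)$, uniformly.

Let $g$ equal $1$ on stars $0,\dots,k$, equal $0$ on the other stars, and be linear along the paths. Then $\mathcal D(g)\le m/L_{k+1}$, and the second estimate in \eqref{eq:spec} gives
\[
|\langle g,x(t_k)-x(0)\rangle|=|\langle A_\epsilon^{t_k}g-g,x(0)\rangle|=O\big(N(L_k/L_{k+1})^{1/4}\big)=o(N).
\]
Finally, $\langle g,x(0)\rangle=2Nw_kc_k+o(N)$ and $\langle g,x(t_k)\rangle=2Nw_kx_o(t_k)+o(N)$. Thus $x_o(t_k)\to c_k$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
In the trees of Lemma~\ref{lem:tree}, the travel of $o$ before time $t_0$ is asymptotically at least
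\[
v_\epsilon=q\sum_{t\ge0}|2\epsilon-1|^t=\begin{cases}\frac12,&\epsilon\ge\frac12,\\[2pt]\frac1{2\epsilon}-\frac12,&\epsilon<\frac12.\end{cases}
\]
Fix $\ell>0$ and take $w_k=e^{k\ell/m}$. Let $z_k$ be an endpoint of $[0,1]$ farthest from $c_{k-1}$. Then $|c_k-c_{k-1}|\ge\frac12(1-e^{-\ell/m})$, and these $m$ lower bounds sum to $\ell/2+o(1)$ as $m\to\infty$. If $\ell<\ln\frac1{2p}$, then $\pi_o>p$ for large $N$. Therefore
\[
W_0(p,\epsilon)\ge v_\epsilon+\tfrac12\ln\tfrac1{2p}=F_0(p)+v_\epsilon-\tfrac12,
\]
as claimed in Theorem~\ref{thm:none}.

For Theorem~\ref{thm:stubborn}, take $\ell<\ln\frac1{4p}$ and append one more stage, with $w_{m+1}=2w_m$ and $z_{m+1}=0$. Then $c_{m+1}=c_m/2$, and still $\pi_o>p$ for large $N$. Having fixed a large $N$, give one agent with initial opinion $1$ a stubbornness $K>0$. As $K\to0$, the trajectory up to time $t_{m+1}$ tends to the trajectory without stubborn agents. For every $K>0$, however, all opinions converge to $1$, by \cite[Lemma 3]{gs} and \eqref{eq:binom}. The last two moves of $o$ thus contribute $c_m/2+(1-c_m/2)=1$ in the limit. Therefore
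\[
W_s(p,\epsilon)\ge v_\epsilon+\tfrac12\ln\tfrac1{4p}+1=F_s(p)+v_\epsilon-\tfrac12.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:swings}}\label{app:swings}
\emph{Upper bound.} Put
\[
s=\frac1{1-\delta^2},\qquad\Lambda=e^{2s\delta}\,\frac{1-\delta}{1+\delta},\qquad u(y)=\min\{(1+y)e^{-sy},(1-y)e^{sy}\}.
\]
Then $\Lambda>1$, the function $u$ is even, and $e^{-s}(1-|y|)\le u(y)\le1$ on $[-1,1]$. We first show that every $[-1,1]$-valued random variable $X$ with mean $y$, and every sign $\sigma$, satisfy
\begin{equation}\label{eq:step}
\E\big[u(X)e^{s\sigma(X-y)}\big]\le\Lambda u(y),\qquad\E\big[e^{s\sigma(X-y)}\big]\le1+c\,u(y),
\end{equation}
where $c$ depends only on $\delta$. The second inequality follows from Taylor's formula and $\mathrm{Var}\,X\le1-y^2$.

For the first inequality, we may assume $\sigma=1$, since $u$ is even. Let
\[
g(y)=u(y)e^{sy}=\min\{1+y,(1-y)e^{2sy}\},\qquad\kappa(y)=\frac{1+y}{(1-y)e^{2sy}}.
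\]
The ratio $\kappa$ increases on $[-1,-\delta]$ up to $\Lambda$, decreases on $[-\delta,\delta]$ down to $1/\Lambda$, and then increases to infinity. Let $y_0\in(\delta,1)$ solve $\kappa(y_0)=1$. Define $\hat g(y)=1+y$ on $[-1,y_0]$ and $\hat g=g$ on $[y_0,1]$. Then $g\le\hat g\le\Lambda g$.

On $[\delta,1]$, we have $\hat g=g$, a minimum of two concave functions, because $(1-y)e^{2sy}$ is concave for $y\ge\delta^2$. On the overlapping interval $[-1,y_0]$, $\hat g$ is linear. So $\hat g$ is concave, and $\E g(X)\le\hat g(y)\le\Lambda g(y)$. This proves \eqref{eq:step}.

Suppose now that $\sigma_k(y_i(t_{k-1})-y_i(t_k))\ge2\delta$ for times $t_0<\dots<t_J$ and signs $\sigma_1,\dots,\sigma_J$. Take $f$ from Lemma~\ref{lem:split} and $M_t$ from Lemma~\ref{lem:rota} with $\theta=1$. The sequence $X_j=M_{t_{J-j}}$, $0\le j\le J$, is a martingale. Let
\[
\Gamma_j=\sum_{l=1}^j\sigma_{J+1-l}(X_l-X_{l-1}).
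\]
By the two lemmas, $\E[\,|\Gamma_J|\mid I=i]\ge2J\delta-1$.

Iterating the first inequality in \eqref{eq:step} gives $\E[u(X_j)e^{s\Gamma_j}]\le\Lambda^j$. The second then gives $\E e^{s\Gamma_{j+1}}\le\E e^{s\Gamma_j}+c\Lambda^j$. Hence $\E e^{s\Gamma_J}=O_\delta(\Lambda^J)$, and the same holds for $-\Gamma_J$. By Jensen's inequality conditional on $I=i$,
\[
p\,e^{s(2J\delta-1)}\le\E e^{s|\Gamma_J|}=O_\delta(\Lambda^J).
\]
Equivalently, $\big(\frac{1+\delta}{1-\delta}\big)^J=O_\delta(1/p)$, which is the upper bound.

\emph{Lower bound.} For $\delta'\in(\delta,1)$, apply Lemma~\ref{lem:tree} with
\[
w_k=\frac1{1-\delta'}\Big(\frac{1+\delta'}{1-\delta'}\Big)^{k-1}\quad(1\le k\le J+1),\qquad(z_1,z_2,\dots)=(0,1,0,1,\dots).
\]
Then $c_1,\dots,c_{J+1}$ alternate between $(1-\delta')/2$ and $(1+\delta')/2$, so $J_o(\delta)\ge J$ in all sufficiently large trees of the sequence. These trees have $\pi_o>p$ if $2w_{J+1}<1/p$. For $\delta'$ close to $\delta$, this holds whenever $\big(\frac{1+\delta}{1-\delta}\big)^J<\frac{1-\delta}{2p}$.\qed

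\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}
Use Lemma~\ref{lem:rota} with $\xi$ uniform, and fix a horizon $T$. Put
\[
\Delta_t=M_t-M_{t+1},\qquad v_t=\E[\Delta_t^2\mid\mF_{t+1}],\qquad Z=\sum_{t<T}(\Delta_t^2+v_t).
\]
Since $\Delta_t^2\le4$, we have $e^{\Delta_t^2/6}\le1+\Delta_t^2/4$. Therefore
\[
\E\big[(2-M_t^2)e^{\Delta_t^2/6}\mid\mF_{t+1}\big]\le2-M_{t+1}^2-\frac{v_t}2\le(2-M_{t+1}^2)e^{-v_t/6}.
\]
Iterating gives $\E e^{Z/6}\le2$. Jensen's inequality conditional on $I\in S$ then yields
\begin{equation}\label{eq:Z}
\E[Z\,1\{I\in S\}]\le6\pi(S)\ln\frac2{\pi(S)}.
\end{equation}

For $u\in\tilde S=S\times\{\pm1\}$, let $\mu_t(u)=\mathbb P(Y_0=u\mid\mF_t)$. This is a reverse martingale with $\mu_0(u)\in\{0,1\}$ and mean $\mu(u)\ge1/(2n^2)\ge n^{-3}$. Apply the inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$, take expectations, and telescope. With Jensen's inequality at time $T$, this gives
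\begin{equation}\label{eq:ent}
\sum_{t<T}\E\sum_{u\in\tilde S}\Big(\sqrt{\mu_t(u)}-\sqrt{\mu_{t+1}(u)}\Big)^2\le\sum_{u\in\tilde S}\mu(u)\ln\frac1{\mu(u)}\le3\pi(S)\ln n.
\end{equation}

Since $H_t^i=\mu_t(i,1)-\mu_t(i,-1)$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{i\in S}|H^i_t-H^i_{t+1}|\Big)^2\le2\big(\mu_t(\tilde S)+\mu_{t+1}(\tilde S)\big)\sum_{u\in\tilde S}\Big(\sqrt{\mu_t(u)}-\sqrt{\mu_{t+1}(u)}\Big)^2 .
\]
Also, by the definition of conditional expectation,
\[
\sum_{t<T}\E\big[\Delta_t^2\big(\mu_t(\tilde S)+\mu_{t+1}(\tilde S)\big)\big]=\E[Z\,1\{I\in S\}].
\]
By \eqref{eq:rota} and orthogonality of martingale increments,
\[
\pi_i\big((C^{\theta t}f)_i-(C^{\theta(t+1)}f)_i\big)=\E[\Delta_t(H^i_t-H^i_{t+1})].
\]
A second application of Cauchy--Schwarz, together with \eqref{eq:Z} and \eqref{eq:ent}, now gives
\[
\sum_{i\in S}\pi_i\sum_{t<T}\big|(C^{\theta t}f)_i-(C^{\theta(t+1)}f)_i\big|\le6\pi(S)\sqrt{\ln n\cdot\ln\frac2{\pi(S)}}.
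\]

Let $T\to\infty$, add the travel of $b$ from Lemma~\ref{lem:split}, and divide by $2\pi(S)$. For $\epsilon\ge1/2$, this bounds the weighted average of $V_i$ over $S$ by
\[
3\sqrt{\ln n\cdot\ln\frac2{\pi(S)}}+\frac12,
\]
which suffices because $\frac12\le\frac1{2\epsilon}$. For $\epsilon=0$ and $\theta=2$, applied to $f$ and to $Cf$, it gives the same bound for the averages of $V_i^{\rm even}$ and $V_i^{\rm odd}$. Lemma~\ref{lem:smooth} then covers $0<\epsilon<1/2$, since $\frac12+\frac{1-\epsilon}{2\epsilon}=\frac1{2\epsilon}$. The last two assertions follow by taking $S=\mV$ and $S=\{i:V_i\ge\lambda+\frac1{2\epsilon}\}$.\qed

\end{document}
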